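# The Sample Complexity of Point-Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural point-forms summarize a point cloud by inner products of ambient $k$-forms, restricted to the manifold behind the cloud. Their existing guarantees concern clouds that cover the manifold, which takes at least order $N=\text{volume}/\text{reach}^d$ points. We determine what can be learned from smaller clouds. We consider noiseless i.i.d. samples from a closed $d$-manifold in the unit ball of $\mathbb R^D$, with an unknown density whose logarithm is Lipschitz in the ambient distance. We let $N\to\infty$ with $d$, $D$ and the Lipschitz constant fixed.

For every continuous function of position and tangent plane, the minimax error in estimating its mean from $N^\alpha$ points is asymptotically a staircase. For $\alpha$ strictly between consecutive terms of $0,\frac12,\frac23,\frac34,\dots$, it converges to an explicit best-approximation error. Put $\rho=\min(d,D-d)$. At any sufficiently small fixed accuracy, the squared norm of every nonzero continuous $k$-form with $1\le k\le\rho$ has sample complexity of order $N^{k/(k+1)}$, and the whole varifold has sample complexity of order $N^{\rho/(\rho+1)}$. The lower bounds hold for all estimators, already on uniformly sampled embedded spheres. Under uniform sampling, a renormalized point-form layer attains the exponent $k/(k+1)$, with entrywise error bounds independent of $D$.

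## 1 Introduction

When each datum is a point cloud, the number of points per cloud is a resource. It may be the number of cells measured in a tissue, or the number of states recorded along a trajectory. Under the manifold hypothesis, the natural unit for this resource is the normalized volume $N=V/\tau^d$, where $V$ is the volume of the manifold and $\tau$ its reach. Up to constants, $N$ counts the nearly flat patches that make up the manifold. Standard reconstruction guarantees ask for points in every patch [9].

Trentini et al. [1] introduced *neural point-forms*, which represent a cloud by a matrix of inner products of learned ambient $k$-forms. Building on Diffusion Geometry [2, 3], they estimate a Gram field at each sample point and then average. They prove consistency for a fixed manifold as the cloud grows, and they list the curse of dimensionality among the limitations of the approach. Their organoid experiments use 256 points per cloud in twelve coordinates. This raises a question that consistency does not answer: how many points does a comparison matrix need, and how does that number depend on $k$?

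Related guarantees also concern dense samples. These include rates for tangent spaces [6, 7], varifolds [8] and Hodge Laplacians [5]. Closest to this paper, Lee and Maggs [4] write inner products of $k$-forms as U-statistics over Vietoris–Rips simplices. They prove uniform rates for a fixed manifold, at scales where the complex recovers its homotopy type. In the sparse regime, Grillet and Souto [10] showed that order $\sqrt N$ points suffice to estimate the dimension, by counting close pairs.

We solve the sparse problem, at fixed accuracy, for all averages of tangent information at once. Each such average has an integer *depth* $\kappa$, and its sample complexity has order $N^{\kappa/(\kappa+1)}$. This is the sample size at which $\kappa+1$ points first fall in a common patch. Between these thresholds we find the limit of the minimax error, including its constant. For comparison matrices of nonzero forms, the depth equals the form degree as long as that degree is at most $\min(d,D-d)$. We know of no earlier bounds for these quantities when $n=o(N)$.

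Several ingredients come from elsewhere. Our upper bound uses U-statistics of the kind in [4], with a radius chosen by counting close tuples, as suggested for pairs in [10]. The same birthday exponents govern Rényi entropy estimation [11]. Duality between best approximation and hard priors is a standard method [12], as is moment matching [13]. The function spaces that define depth come from Radon transforms on Grassmannians [14]. The main new step is a geometric lower bound. It realizes any two orientation laws that agree on these spaces by connected manifolds whose samples are nearly indistinguishable.

**Contributions.** In the sampling model of Section 2, we:

1. Find the limiting minimax error of every tangent statistic between consecutive thresholds $N^{j/(j+1)}$ (Theorem 1).
2. Deduce the sample complexity of comparison matrices and of varifolds at fixed accuracy (Corollary 3).
3. Attain the exponent $k/(k+1)$ under uniform sampling by renormalizing the layer of [1] (Theorem 4).
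4. Construct mirror-image classes of spheres, with volume of order one, that a single entry of a comparison matrix separates using the optimal order of points (Theorem 6).

## 2 Background on tangent statistics

Fix $1\le d<D$ and put $\rho=\min(d,D-d)$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$ and $\mathbb G$ the Grassmannian of $d$-planes. Write $\Pi_T$ for the orthogonal projection onto $T\in\mathbb G$. We identify vectors and covectors.

**Gram fields.** The Gram field of a submanifold $M$ is $G_M(x)=\Pi_{T_xM}$. Its $k$-th Gram field is the compound matrix $\Lambda^kG_M(x)$. The restrictions of two $k$-covectors to $T$ have inner product
$$\langle\omega,\eta\rangle_T=\omega^\top(\Lambda^k\Pi_T)\,\eta .$$
Given a probability measure $\mu$ on $M$, the *comparison matrix* of finitely many ambient $k$-forms has entries
$$\langle\!\langle\omega,\eta\rangle\!\rangle_M=\int_M\langle\omega(x),\eta(x)\rangle_{T_xM}\,d\mu(x).$$

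**Tangent statistics.** More generally, each $f\in C(\mathbb B\times\mathbb G)$ defines a *tangent statistic*
$$\Theta(f)=\int_M f(x,T_xM)\,d\mu(x).$$
The measure $\Theta$ on $\mathbb B\times\mathbb G$ is the varifold of $(M,\mu)$.

**Sampling model.** The reach of $M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. Fix $\beta\ge0$. For $N\ge1$, let $\mathcal P(N)$ consist of the pairs $(M,\mu)$ such that:

- $M\subset\mathbb B$ is a smooth compact $d$-manifold without boundary, possibly disconnected, with $V\le N\tau^d$;
- $\mu=q\,dV$ is a probability measure with $|\log q(x)-\log q(y)|\le\beta|x-y|$ for $x,y\in M$.

The case $\beta=0$ is uniform sampling. We observe $X_1,\dots,X_n$ drawn independently from $\mu$. For a nonempty compact family $\mathcal K\subset C(\mathbb B\times\mathbb G)$, define
$$\operatorname{Risk}(\mathcal K;n,N)=\inf_{\widehat\Theta}\ \sup_{\mathcal P(N)}\ \mathbb E\sup_{f\in\mathcal K}\big|\widehat\Theta(f)-\Theta(f)\big|,$$
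where the infimum runs over all estimators.

The family may be a single function. It may consist of all entries produced by a continuous network with parameters in a compact set, so that the bound also covers forms chosen by training. It may also be the set of 1-Lipschitz functions bounded by 1, which gives the bounded-Lipschitz distance between varifolds.

**Depth.** For $t\in\mathbb R^{D\times j}$, the matrix $t^\top\Pi_Tt$ records the alignments of $j$ feature directions after projection to $T$. Let $\mathcal F_j\subset C(\mathbb G)$ be the closed linear span of the functions
$$T\mapsto\phi(t^\top\Pi_Tt),\qquad t\in\mathbb R^{D\times j},\quad\phi\text{ continuous}.$$
The space $\mathcal F_0$ consists of the constants, and $\mathcal F_0\subset\mathcal F_1\subset\cdots$. Put
$$\mathcal E_j(\mathcal K)=\max_{f\in\mathcal K}\ \max_{x\in\mathbb B}\ \inf_{h\in\mathcal F_j}\|f(x,\cdot)-h\|_\infty .$$
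The *depth* of $\mathcal K$ is the least $j$ with $\mathcal E_j(\mathcal K)=0$.

## 3 The sample complexity of point-forms

**The staircase.** Our main result identifies the minimax error with these approximation errors.

**Theorem 1 (Staircase).** *Let $\mathcal K$ be a nonempty compact family, $j\ge0$ an integer and $\delta>0$. There are $c,C>0$, depending only on $d,D,\beta,\mathcal K,j,\delta$, such that the following hold for $N\ge C$.*

1. *(Upper bound) If $n\ge CN^{j/(j+1)}$, then $\operatorname{Risk}(\mathcal K;n,N)\le\mathcal E_j(\mathcal K)+\delta$.*
2. *(Lower bound) If $n\le cN^{(j+1)/(j+2)}$, then $\operatorname{Risk}(\mathcal K;n,N)\ge\mathcal E_j(\mathcal K)-\delta$. This remains true if the model is restricted to uniform measures on manifolds diffeomorphic to $S^d$.*

*In particular, as $N\to\infty$,*
$$N^{\frac j{j+1}}\ll n\ll N^{\frac{j+1}{j+2}}\quad\Longrightarrow\quad\operatorname{Risk}(\mathcal K;n,N)\to\mathcal E_j(\mathcal K).$$

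*Proof (sketch).* In this range many patches contain $j+1$ points. Such a cluster supplies $j$ nearly tangent vectors, and averages over $j$ tangent vectors generate exactly $\mathcal F_j$. This gives the upper bound (Appendix B).

For the lower bound (Appendix C), we build a sphere as a chain of randomly rotated beads. The two hypotheses use orientation laws that agree on $\mathcal F_j$. Orientation could still leak through the necks between beads, or through the position of a cluster relative to the rest of the chain. We remove the first leak with $j+2$ independently twisted shells around each bead, one of which any $j+1$ points must miss. We control the second with a multiscale random displacement. ∎

**Depth of forms.** To apply the theorem we need the depth of a comparison matrix. The harmonic analysis behind the next statement is classical [14], and Appendix A gives direct proofs.

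**Proposition 2.** *Let $1\le k\le d$, and let $\omega,\eta$ be $k$-covectors.*

1. *$\mathcal F_\rho=C(\mathbb G)$.*
2. *The function $T\mapsto\langle\omega,\eta\rangle_T$ belongs to $\mathcal F_k$.*
3. *If $k\le\rho$ and $\omega\ne0$, then $T\mapsto\|\omega\|_T^2$ does not belong to $\mathcal F_{k-1}$.*
4. *If $k>\rho$, then $T\mapsto\|dx^I\|_T^2$ does not belong to $\mathcal F_{\rho-1}$ for some basis $k$-form $dx^I$.*

The *sample complexity* at accuracy $\varepsilon$ is the least $n$ with $\operatorname{Risk}(\mathcal K;n,N)\le\varepsilon$.

**Corollary 3.** *Suppose $\mathcal K$ has depth $\kappa\ge1$, and fix $0<\varepsilon<\mathcal E_{\kappa-1}(\mathcal K)$. For large $N$, the sample complexity lies between two positive constant multiples of $N^{\kappa/(\kappa+1)}$. This gives the following orders.*

| Target | Sample complexity |
|---|---|
| Comparison matrix of any continuous $k$-forms on $\mathbb B$, not all zero, with $1\le k\le\rho$ | $N^{k/(k+1)}$ |
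| Comparison matrix of all basis $k$-forms, with $\rho<k\le d$ | $N^{\rho/(\rho+1)}$ |
| The varifold, in bounded-Lipschitz distance | $N^{\rho/(\rho+1)}$ |

*Proof.* Apply Theorem 1(1) with $j=\kappa$ and Theorem 1(2) with $j=\kappa-1$. Proposition 2 gives the three depths. ∎

For curves and for hypersurfaces, the whole varifold therefore costs order $\sqrt N$ points.

**Architecture.** Under uniform sampling, the forward pass of [1] needs only a different radius and normalization. Fix $1\le k\le d$. Split a cloud of $2n$ points in half, and put $\lambda=n^{k+1}/N^k$.

1. (Radius) In the first half, count ordered tuples $(p_0,\dots,p_k)$ of distinct points with all $|p_a-p_0|\le r$. Choose the least $r$ for which the count reaches $\lambda^{2/(dk+2)}$, or $r=1$ if there is none.
2. (Gram field) On the second half $P$, set
$$\widetilde G(p)=\sum_{p'\in P,\ |p'-p|\le r}(p'-p)(p'-p)^\top .$$
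This is twice the carré du champ of the unnormalized graph Laplacian, applied to the coordinate functions.
3. (Comparison matrix) With the convention $0/0=0$, output
$$\widehat C(\omega,\eta)=\binom dk\,\frac{\sum_{p\in P}\omega(p)^\top\Lambda^k\widetilde G(p)\,\eta(p)}{\sum_{p\in P}\operatorname{tr}\Lambda^k\widetilde G(p)} .$$

**Theorem 4.** *Let $(M,\mu)\in\mathcal P(N)$ with $\mu$ uniform. Let $\omega,\eta$ be fixed Borel $k$-forms of pointwise norm at most 1. Then*
$$\mathbb E\big|\widehat C(\omega,\eta)-\langle\!\langle\omega,\eta\rangle\!\rangle_M\big|\le C_d\left(n^{-1/2}+\Big(\frac{N^k}{n^{k+1}}\Big)^{\frac1{dk+2}}\right),$$
*where $C_d$ depends only on $d$.*

**Where the saving comes from.** The saving depends both on averaging and on the regularity of the density.

**Proposition 5.** *Let $N\to\infty$, with disconnected manifolds allowed as in Section 2.*

1. *If $n=o(N)$, the minimax expected operator-norm error in estimating $G_M(X_1)$ is at least $\frac12-o(1)$, even under uniform sampling.*
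2. *Replace the Lipschitz condition on $\log q$ by $\max q\le2\min q$. If $\mathcal E_0(\{f\})>0$ and $n\le N^\alpha$ with $\alpha<1$ fixed, then the minimax error for $\Theta(f)$ stays bounded away from zero.*

By part 1, an argument that first estimates the Gram field at typical sample points cannot reach the sample sizes of Corollary 3.

## 4 Examples

**Surfaces in $\mathbb R^4$.** Take $d=2$, $D=4$ and $f(T)=\|dx^1\wedge dx^2\|_T^2$. Then
$$\lim_{N\to\infty}\operatorname{Risk}(\{f\};\lfloor N^\alpha\rfloor,N)=\begin{cases}1/2,&0<\alpha<1/2,\\ 3/16,&1/2<\alpha<2/3,\\ 0,&\alpha>2/3.\end{cases}$$

To check this, write $f=ab$, where $a,b\in[0,1]$ are the eigenvalues of the quadratic form $v_1^2+v_2^2$ on $T$. The range of $f$ is $[0,1]$, so $\mathcal E_0=1/2$. Proposition 2 gives $\mathcal E_2=0$. For $v$ uniform on the unit circle of $T$,
$$\mathbb E(v_1^2+v_2^2)^2=ab+\tfrac38(a-b)^2 .$$
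The left side belongs to $\mathcal F_1$ by Lemma 7 below. Subtracting the constant $3/16$ shows that $\mathcal E_1\le3/16$.

For the reverse inequality, identify $\mathbb R^4$ with $\mathbb C^2$ and take independent uniform angles $s,t,\theta$. Compare the random plane $\mathbb Re^{is}\times\mathbb Re^{it}$ with the complex line through $(\cos\theta,e^{it}\sin\theta)$. In both cases $v$ has the law of $(e^{is}\cos\theta,e^{it}\sin\theta)$, so the two laws agree on $\mathcal F_1$ by Lemma 7. The means of $f$ are $0$ and $\mathbb E\cos^4\theta=3/8$. Hence $\mathcal E_1\ge3/16$.

**Left-handed and right-handed spheres.** The exponent also appears in a classification task where the volume has order one and only the reach is small. Let $1\le k\le\rho$, and use coordinates $(x,y)\in\mathbb R^{d+1}\times\mathbb R^{k-1}\subset\mathbb R^D$. Let $\sigma$ be the reflection $x^1\mapsto-x^1$. Define
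$$\omega=\sum_{a=1}^{k+1}(-1)^{a-1}x^a\,dx^1\wedge\cdots\widehat{dx^a}\cdots\wedge dx^{k+1},\qquad\eta=\Big(\sum_{a=1}^{d+1}x^a\,dx^a\Big)\wedge dy^1\wedge\cdots\wedge dy^{k-1}.$$

**Theorem 6 (Mirror images).** *There are $c,C>0$, depending only on $d$ and $k$, with the following property. For each $0<h\le c$ there is a random smooth embedded $d$-sphere $M$, within distance $Ch$ of the unit sphere $S^d$, with $c\le V\le C$ and $\tau\ge ch$. Under uniform sampling it satisfies:*

1. *With probability at least $1-Ch^d$, we have $\langle\!\langle\omega,\eta\rangle\!\rangle_M=-\langle\!\langle\omega,\eta\rangle\!\rangle_{\sigma M}\ge c$.*
2. *If $h\to0$ and $n=o(h^{-dk/(k+1)})$, the total variation distance between the laws of an $n$-point cloud from $M$ and one from $\sigma M$ tends to zero. These laws include the randomness of $M$.*

Below $h^{-dk/(k+1)}$ points, every classifier is asymptotically at chance. When $n\gg h^{-dk/(k+1)}$, Theorem 4 applies after a fixed rescaling, and the sign of $\widehat C(\omega,\eta)$ has vanishing error. The obstruction is that any $k$ points of $\mathbb R^{k+1}$ are fixed by some reflection, so they cannot reveal handedness.

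## 5 Discussion

**Takeaway.** In our model, comparison matrices can be estimated from clouds that miss almost every patch of the manifold. Each additional form degree, up to $\min(d,D-d)$, raises the required cloud size by a power of $N$. This cost belongs to the quantity being estimated, so no change of architecture removes it.

**Limitations.** We assume exact samples and a known dimension $d$. The results are sharp in $N$ at fixed accuracy, and we do not claim optimal dependence on the accuracy. The constants in Theorem 1 may grow quickly with $D$. The model constrains only the ratio $V/\tau^d$, and the spheres behind the general lower bound are long and thin. For volume of order one, we prove the exponent only for the forms of Theorem 6.

**Beyond.** The limiting error when $n/N^{j/(j+1)}$ tends to a positive constant remains open. So does the effect of noise at a scale comparable to the reach.

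# Appendices

## A Depth

### A.1 What $j$ vectors reveal about a plane

Let $U_1,\dots,U_j$ be independent and uniform in the unit ball of $T$. For $g\in C(\mathbb B^j)$, put $\bar g(T)=\mathbb E\,g(U_1,\dots,U_j)$.

**Lemma 7.** *For $j\ge1$, the space $\mathcal F_j$ is the closure of $\{\bar g:g\text{ Lipschitz}\}$.*

*Proof.* By Hahn–Banach, it suffices to show that the same signed measures $\nu$ annihilate both spaces.

A single radial homeomorphism from the open unit ball to $\mathbb R^D$ takes the uniform law in every $T$ to the standard Gaussian law in $T$. Taking Fourier transforms, we see that $\nu$ annihilates every $\bar g$ if and only if
$$\int\exp\big(-\tfrac12\operatorname{tr}(t^\top\Pi_Tt)\big)\,d\nu(T)=0\qquad\text{for all }t\in\mathbb R^{D\times j}.\tag{1}$$
This holds if $\nu$ annihilates $\mathcal F_j$.

Conversely, assume (1), and replace $t$ by $tA^{1/2}$ with $A$ positive definite. The image of $\nu$ under $T\mapsto t^\top\Pi_Tt$ has compact support, and its Laplace transform vanishes on an open set of symmetric matrices. The image is therefore zero for every $t$, so $\nu$ annihilates $\mathcal F_j$. ∎

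The lower bound also needs vectors that are not tangent. Fix $T_0\in\mathbb G$. The *lift* of a probability measure $\nu$ on $\mathbb G$ is the law of the following random rotation: draw $T\sim\nu$, then draw $R$ uniformly from $\{R\in SO(D):RT_0=T\}$.

**Lemma 8.** *Let $j<d$. Suppose the probability measures $\nu_\pm$ agree on $\mathcal F_j$, and let $R^\pm$ be drawn from their lifts. For any $v_1,\dots,v_j\in\mathbb R^D$, the tuples $(R^+v_a)_a$ and $(R^-v_a)_a$ have the same law.*

*Proof.* Some unit vector of $T_0$ is orthogonal to every $v_a$. The reflection along it preserves $T_0$ and fixes every $v_a$. Without changing the law of the tuple, we may therefore draw $R$ from all orthogonal maps taking $T_0$ to $T$.

The restrictions of $R$ to $T_0$ and $T_0^\perp$ are then independent uniform isometries onto $T$ and $T^\perp$. Given $T$, the characteristic function of the tuple at $t$ is a continuous function of $t^\top\Pi_Tt$ times a continuous function of $t^\top t-t^\top\Pi_Tt$. As a function of $T$ it belongs to $\mathcal F_j$, so its integrals against $\nu_\pm$ agree. ∎

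### A.2 Proof of Proposition 2

**Part 1.** Fix $T'\in\mathbb G$. Let the columns of $t$ be an orthonormal basis of $T'$ or of $T'^\perp$, whichever has dimension $\rho$. Then $\operatorname{tr}(t^\top\Pi_Tt)$ equals $\operatorname{tr}(\Pi_T\Pi_{T'})$ or $d-\operatorname{tr}(\Pi_T\Pi_{T'})$. Hence every power of $T\mapsto\operatorname{tr}(\Pi_T\Pi_{T'})$ belongs to $\mathcal F_\rho$.

If $\nu$ annihilates $\mathcal F_\rho$, then for all $m\ge0$,
$$0=\iint\big(\operatorname{tr}\Pi_T\Pi_{T'}\big)^m\,d\nu(T)\,d\nu(T')=\Big\|\int\Pi_T^{\otimes m}\,d\nu(T)\Big\|^2 .$$
All moments of $\nu$ vanish, so $\nu=0$.

**Part 2.** We have $\mathbb E\,U_aU_a^\top=\Pi_T/(d+2)$. Expanding in an orthonormal basis of $T$ gives
$$\mathbb E\big[\omega(U_1,\dots,U_k)\,\eta(U_1,\dots,U_k)\big]=\frac{k!}{(d+2)^k}\langle\omega,\eta\rangle_T.\tag{2}$$
Now apply Lemma 7.

**Part 3.** Extend all pairings complex-bilinearly. Choose an orthonormal basis with $\omega(e_1,e_3,\dots,e_{2k-1})\ne0$, which is possible since $2k\le D$. This number is the average of $\omega(e_1\pm ie_2,\dots,e_{2k-1}\pm ie_{2k})$ over all signs. After changing signs of basis vectors, the vectors $z_a=e_{2a-1}+ie_{2a}$ therefore satisfy $\omega(z_1,\dots,z_k)\ne0$.

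Let $z$ be the matrix with columns $z_a$, and put
$$\zeta=z_1\wedge\cdots\wedge z_k,\qquad\phi(T)=\langle\zeta,\zeta\rangle_T=\det(z^\top\Pi_Tz).$$
Since $k\le\rho$, some $T$ contains $e_1,e_3,\dots,e_{2k-1}$ and is orthogonal to $e_2,e_4,\dots,e_{2k}$. There $\phi(T)=1$, so $\phi\not\equiv0$. Let $dT$ be the invariant probability measure on $\mathbb G$. We show that $\phi\,dT$ annihilates $\mathcal F_{k-1}$ but not $\|\omega\|_T^2$.

Fix $t\in\mathbb R^{D\times(k-1)}$. There is $A\in SU(k)$ such that the first column of $z'=zA$ satisfies $t^\top z_1'=0$. The matrix $z'$ defines the same $\phi$. Its real and imaginary parts still have orthonormal columns, because $z'^\top z'=0$ and $z'^*z'=2I$. A quarter turn in the plane of $\operatorname{Re}z_1'$ and $\operatorname{Im}z_1'$ fixes $t$ and $z_2',\dots,z_k'$, and multiplies $z_1'$ by $\pm i$. It preserves every function of $t^\top\Pi_Tt$ and changes the sign of $\phi$. Thus $\phi\,dT$ annihilates $\mathcal F_{k-1}$.

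Next let $B(\xi,\xi')=\int\langle\xi,\xi'\rangle_T\,\phi(T)\,dT$. Consider the torus of rotations $z_a\mapsto e^{i\theta_a}z_a$. Wedge products of the vectors $z_a$, $\bar z_a$ and $e_b$ with $b>2k$ form an eigenbasis of $\Lambda^k\mathbb C^D$, with weights in $\{-1,0,1\}^k$. By invariance of $dT$, the form $B$ vanishes on a pair of basis elements unless their weights sum to $(-2,\dots,-2)$. This forces both elements to be $\bar\zeta$. The coefficient of $\bar\zeta$ in $\omega$ is $2^{-k}\omega(z_1,\dots,z_k)$, so
$$B(\omega,\omega)=4^{-k}\,\omega(z_1,\dots,z_k)^2\int|\phi|^2\,dT\ne0 .$$

**Part 4.** Every $l$-covector $\xi$ satisfies $\sum_{i=1}^D\|dx^i\wedge\xi\|_T^2=(d-l)\|\xi\|_T^2$. Applying this for $l=\rho,\dots,k-1$ expresses $\|dx^1\wedge\cdots\wedge dx^\rho\|_T^2$ as a linear combination of the functions $\|dx^I\|_T^2$ with $|I|=k$. By part 3, these cannot all belong to $\mathcal F_{\rho-1}$. ∎

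## B Upper bounds

### B.1 Averages over small clusters

Fix $(M,\mu)\in\mathcal P(N)$ and $j\ge1$. Constants in this subsection depend only on $d,j,\beta$. Since $M\subset\mathbb B$, we have $\tau\le1$ and $e^{-2\beta}\le Vq\le e^{2\beta}$.

We use the standard local description of a manifold with positive reach [15, Claim 1]. There are $c_0,C_0>0$, depending only on $d$, such that for each $x\in M$ the manifold coincides in $B(x,c_0\tau)$ with a graph over $x+T_xM$. The graphing map $u$ is defined for $|t|\le c_0\tau$, and satisfies $u(0)=0$ and $\|Du(t)\|\le C_0|t|/\tau$.

Let $r\le c_0\tau$ and $p_r=\upsilon_dr^d/V$, where $\upsilon_d$ is the volume of the unit $d$-ball. For every 2-Lipschitz $h:\mathbb B\to[-1,1]$,
$$\left|\frac1{p_r}\int_{B(x,r)}h\Big(\frac{y-x}r\Big)\,d\mu(y)-Vq(x)\,\bar h(T_xM)\right|\le\frac{Cr}\tau.\tag{3}$$
Indeed, in graph coordinates the area element and $q(y)/q(x)$ are both $1+O(r/\tau)$, and $|u|/r=O(r/\tau)$. The domain of integration lies between the balls of radii $r(1-O(r/\tau))$ and $r$.

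Call $g:\mathbb B\times\mathbb B^j\to[-1,1]$ *admissible* if it is Borel and 2-Lipschitz in each of its last $j$ arguments. Let $\bar g(x,T)$ be its average over those arguments, as in Appendix A. Define
$$S_r(g)=\sum g\Big(X_{i_0},\frac{X_{i_1}-X_{i_0}}r,\dots,\frac{X_{i_j}-X_{i_0}}r\Big),$$
where the sum runs over ordered tuples of distinct indices with all $|X_{i_a}-X_{i_0}|\le r$. Also put
$$Z_r=n(n-1)\cdots(n-j)\,p_r^{\,j},\qquad A(g)=\int(Vq(x))^j\,\bar g(x,T_xM)\,d\mu(x).$$

**Lemma 9.** *For admissible $g$, $r\le c_0\tau$ and $n\ge2j+2$,*
$$\left|\mathbb E\frac{S_r(g)}{Z_r}-A(g)\right|\le\frac{Cr}\tau,\qquad\operatorname{Var}\frac{S_r(g)}{Z_r}\le C\Big(\frac1n+\frac1{Z_r}\Big).$$

*Proof.* For the mean, condition on $X_{i_0}$ and apply (3) to each remaining point in turn.

For the variance, summands with disjoint indices are independent. There are at most $Cn^{2j+2-s}$ pairs of tuples sharing exactly $s\ge1$ indices. If both summands are present, a specified spanning tree on their $2j+2-s$ points has all edges of length at most $r$. By (3), this has probability at most $Cp_r^{2j+1-s}$. After division by $Z_r^2$, these pairs contribute at most $C/(n(np_r)^{s-1})$. Over $1\le s\le j+1$, this quantity is largest at an endpoint. ∎

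Now take $2n$ points, and put
$$\lambda=\frac{n^{j+1}}{N^j},\qquad m=\lambda^{2/(dj+2)},\qquad\mathfrak e=n^{-1/2}+\lambda^{-1/(dj+2)} .$$
Let $\hat r$ be the least radius with $S_r(1)\ge m$ on the first half, or $1$ if there is none. Write $S(g)$ for $S_{\hat r}(g)$ computed on the second half.

**Corollary 10.** *Let $g,g'$ be admissible, with $|g|\le g'$ and $A(g')>0$. With the convention $0/0=0$,*
$$\mathbb E\left|\frac{S(g)}{S(g')}-\frac{A(g)}{A(g')}\right|\le\frac{C\mathfrak e}{A(g')} .$$

*Proof.* Both ratios lie in $[-1,1]$ and $A(g')\le C$, so we may assume that $\mathfrak e$ is small.

Define $r_\pm$ by $Z_{r_\pm}=(4e^{2\beta j})^{\pm1}m$. Since $V\le N\tau^d$, we have $Z_r\ge c\lambda(r/\tau)^{dj}$. Hence
$$r_+/\tau\le C(m/\lambda)^{1/(dj)}\le C\mathfrak e .$$
Lemma 9 gives $\mathbb ES_{r_+}(1)\ge2m$ and $\mathbb ES_{r_-}(1)\le m/2$. By Chebyshev's inequality, $\hat r\in[r_-,r_+]$ with probability at least $1-C\mathfrak e^2$.

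Given such an $\hat r$, Lemma 9 shows that $S(g)/Z_{\hat r}$ is within $C\mathfrak e$ of $A(g)$ in $L^1$, and likewise for $g'$. Finally, if $|\hat a|\le\hat b$ and $b>0$, then
$$\Big|\frac{\hat a}{\hat b}-\frac ab\Big|\le\frac{|\hat a-a|+|\hat b-b|}b .$$
This includes the case $\hat b=0$, and proves the claim. ∎

### B.2 Proof of Theorem 1(1)

We use half of the sample as above. The hypothesis on the sample size makes $\mathfrak e$ as small as we wish. Rescale so that $\|f\|_\infty\le1$ on $\mathcal K$, and take $\delta\le1$.

It suffices to estimate one $f\in\mathcal K$ with error at most $\mathcal E_j(\mathcal K)+5\delta+Y$, where $Y\ge0$ and $\mathbb EY\le C_{f,\delta}\,\mathfrak e$. Indeed, we can apply this to a finite $\delta$-net of $\mathcal K$, sum the variables $Y$, and rename $\delta$.

For $j=0$, take the sample mean of $\frac12(\max_Tf(X_i,T)+\min_Tf(X_i,T))$. The required bound holds with $\mathfrak e=n^{-1/2}$.

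For $j\ge1$, partition $\mathbb B$ into finitely many Borel cells $Q$, with chosen points $x_Q\in Q$. Make the cells small enough that
$$e^{j\beta\operatorname{diam}Q}\le1+\delta,\qquad\|f(x,\cdot)-f(x_Q,\cdot)\|_\infty\le\delta\quad(x\in Q).$$
By Lemma 7 there are Lipschitz functions $g_Q$ with $\|f(x_Q,\cdot)-\bar g_Q\|_\infty\le\mathcal E_j(\mathcal K)+\delta$. In particular $\|\bar g_Q\|_\infty\le3$. Let $\hat\mu$ be the empirical measure, let $1_Q$ act on the first argument, and set
$$\widehat\Theta(f)=\sum_Q\hat\mu(Q)\,\frac{S(1_Qg_Q)}{S(1_Q)}.\tag{4}$$

Cells with $\mu(Q)=0$ can be ignored. For the others, $A(1_Q)\ge e^{-2\beta j}\mu(Q)$. Apply Corollary 10 after dividing each $g_Q$ by a suitable constant. Together with $\mathbb E|\hat\mu(Q)-\mu(Q)|\le n^{-1/2}$, it shows that (4) is within $C_{f,\delta}\,\mathfrak e$ in $L^1$ of
$$\sum_Q\int_Q\frac{\mu(Q)\,(Vq(x))^j}{A(1_Q)}\,\bar g_Q(T_xM)\,d\mu(x).$$
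The fraction lies between $(1+\delta)^{-1}$ and $1+\delta$. This sum is therefore within $3\delta$ of $\sum_Q\int_Q\bar g_Q(T_xM)\,d\mu$, which is within $\mathcal E_j(\mathcal K)+2\delta$ of $\Theta(f)$. ∎

### B.3 Proof of Theorem 4

Take $j=k$ and $\beta=0$, and set
$$g=\omega_x(v_1,\dots,v_k)\,\eta_x(v_1,\dots,v_k),\qquad g'=|v_1\wedge\cdots\wedge v_k|^2 .$$
Both are admissible, and $|g|\le g'$. The Cauchy–Binet formula states that
$$\Lambda^k\Big(\sum_iv_iv_i^\top\Big)=\sum_{i_1<\dots<i_k}(v_{i_1}\wedge\cdots\wedge v_{i_k})(v_{i_1}\wedge\cdots\wedge v_{i_k})^\top .$$
Hence $\widehat C(\omega,\eta)=\binom dkS(g)/S(g')$. By (2),
$$A(g)=\frac{k!}{(d+2)^k}\langle\!\langle\omega,\eta\rangle\!\rangle_M,\qquad A(g')=\frac{k!}{(d+2)^k}\binom dk .$$
Corollary 10 gives the result, and its constants do not involve $D$. ∎

## C Lower bounds

### C.1 Two tools

The first tool is the stability of reach [16, Theorem 4.19]. Suppose a diffeomorphism $\Psi$ of $\mathbb R^D$ satisfies $\|D\Psi\|,\|D(\Psi^{-1})\|\le A$ and $\|D^2\Psi\|\le A'$. Then
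$$\operatorname{reach}\Psi(\Sigma)\ge A^{-2}\big(A/\operatorname{reach}\Sigma+A'\big)^{-1}.\tag{5}$$

The second reduces sampling on a random manifold to sampling on a fixed one. Let $\Sigma$ be a closed Riemannian $d$-manifold. Let $\Phi_\pm:\Sigma\to\mathbb R^D$ be random smooth embeddings whose Jacobians $J_\pm$ take values in $[A^{-1},A]$. Draw $n'=\lceil2A^2n\rceil$ independent uniform *proposals* $z_a\in\Sigma$, independently of $\Phi_\pm$. The *record* is the list $(z_a,\Phi_\pm(z_a),J_\pm(z_a))_{a\le n'}$.

**Lemma 11.** *Let $\mathbb P_\pm$ be the law of $n$ points drawn, given $\Phi_\pm$, independently and uniformly from $\Phi_\pm(\Sigma)$. Then $\operatorname{TV}(\mathbb P_+,\mathbb P_-)$ is at most $2e^{-n/4}$ plus the total variation distance between the two records.*

*Proof.* Accept each proposal independently with probability $J_\pm(z_a)/A\ge A^{-2}$. Given $\Phi_\pm$ and the set of accepted indices, the accepted images are independent and uniform on $\Phi_\pm(\Sigma)$. By Chernoff's bound, at least $n$ proposals are accepted with probability at least $1-e^{-n/4}$. Output the first $n$ accepted images. This randomized procedure uses only the record, so it cannot increase total variation. ∎

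### C.2 Proof of Theorem 1(2)

We may assume $\mathcal E_j(\mathcal K)>\delta$. By Proposition 2, this forces $j<\rho\le d$.

**Step 1: Two orientation laws.** Choose $f\in\mathcal K$ and an interior point $x_0\in\mathbb B$ such that $f_0=f(x_0,\cdot)$ satisfies
$$\mathcal E:=\operatorname{dist}(f_0,\mathcal F_j)\ge\mathcal E_j(\mathcal K)-\delta>0 .$$
By Hahn–Banach, some signed measure of norm 1 annihilates $\mathcal F_j$ and integrates $f_0$ to $\mathcal E$. It annihilates constants, so it equals $(\nu_+-\nu_-)/2$ for probability measures $\nu_\pm$. These agree on $\mathcal F_j$, and the means $\theta_\pm=\int f_0\,d\nu_\pm$ differ by $2\mathcal E$.

**Step 2: A chain of beads.** Put $b=j+3$. Let $\ell>2b+2$ be a constant, to be fixed in Step 4, and let $L\ge3$ be an integer. For $1\le i\le L$, put $c_i=i\ell e_1$. Call $B(c_i,b)$ the $i$-th *bead* and $B(c_i,1)$ its *core*.

Fix a nonzero smooth function $\chi_0:\mathbb R\to[0,1]$ supported in $[-\frac12,\frac12]$. For a large frequency $\gamma$, let $a_\gamma$ be the $\ell$-periodic function with
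$$a_\gamma(t)=\tfrac14+\tfrac18\chi_0(t)\sin(\gamma t)\qquad(|t|\le\ell/2).$$
Let $\Sigma\subset\mathbb R^{d+1}\subset\mathbb R^D$ be the hypersurface of revolution
$$|(x^2,\dots,x^{d+1})|=a_\gamma(x^1),\qquad\ell-b\le x^1\le L\ell+b,$$
closed by two fixed smooth caps of length at most 1. It is diffeomorphic to $S^d$, including when $d=1$. By periodicity, its reach is bounded below independently of $L$.

The oscillations lie in the cores. As $\gamma\to\infty$, the volume in each core tends to infinity, while the volume outside the cores does not change. For each fixed $s$, the part of a core where $|a_\gamma'|\le s$ has bounded volume. Hence the law of the tangent plane at a uniform point of $\Sigma$ in a core converges to the point mass at
$$T_0=\operatorname{span}(e_2,\dots,e_{d+1}).$$

**Step 3: Random twists.** Choose a bounded Borel logarithm $\log:SO(D)\to\mathfrak{so}(D)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 near $(-\infty,0]$ and to 0 near $[1,\infty)$.

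Under hypothesis $\pm$, draw $O_0=R$ from the lift of $\nu_\pm$. Draw $O_1,\dots,O_{j+1}$ independently from Haar measure on $SO(D)$, and put $O_{j+2}=I$. Define $O(s)=R$ for $s\le1$ and $O(s)=I$ for $s\ge b$. In between, set
$$O(s)=O_m\exp\big(\chi(s-m)\log(O_m^{-1}O_{m-1})\big)\qquad(m\le s<m+1,\quad1\le m\le j+2).$$
Then $\Gamma(y)=O(|y|)y$ is a diffeomorphism, with inverse $y\mapsto O(|y|)^{-1}y$. Both have first and second derivatives bounded by deterministic constants.

Call $\{m\le|y|<m+1\}$ the $m$-th *shell*. For each fixed $m$, the tuple
$$\Xi=(R^{-1}O_1,\dots,R^{-1}O_{m-1},\,O_m,\dots,O_{j+1})\tag{6}$$
consists of independent Haar rotations and is independent of $R$. It determines $R^{-1}\Gamma$ on $\{|y|<m\}$, and it determines $\Gamma$ near $\{|y|\ge m+1\}$.

Apply an independent copy $\Gamma_i$, with core rotation $R_i$, about each center $c_i$.

**Step 4: Random displacements.** Let $\xi_{s,p}$ be independent vectors with density $\varphi^2$, where $\varphi$ is a nonnegative smooth function supported in $\mathbb B$. With $\psi(t)=\max(1-|t|,0)$, define
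$$W_i=\sum_{s=0}^{\lfloor\log_2L\rfloor}2^{3s/4}\sum_{p\in\mathbb Z}\psi(2^{-s}i-p)\,\xi_{s,p}\qquad(i\in\mathbb Z).\tag{7}$$
Then $|W_i|\le CL^{3/4}$ and $|W_{i+1}-W_i|\le2\sum_{s\ge0}2^{-s/4}\le13$.

Set $W(t)=W_i$ for $|t-i\ell|\le b$. Interpolate between $W_i$ and $W_{i+1}$ using a fixed smooth cutoff. Choose $\ell$, depending only on $j$, so large that $|W'|\le\frac12$.

Let $\Psi$ be the composition of the twists, followed by $x\mapsto x+W(x^1)$. It is a diffeomorphism of $\mathbb R^D$, and the derivative bounds in (5) hold with constants independent of $L$ and $\gamma$. On the $i$-th bead,
$$\Psi(c_i+y)=c_i+W_i+\Gamma_i(y).\tag{8}$$

**Step 5: The target.** The sphere $\Psi(\Sigma)$ lies in a deterministic ball of radius $CL$. Use a deterministic dilation and translation to move that ball into a neighborhood of $x_0$ in $\mathbb B$ on which $\|f(x,\cdot)-f_0\|_\infty\le\delta$. Call the resulting manifold $M$.

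The map $\Psi$ moves each core rigidly, and its Jacobian elsewhere is bounded independently of $\gamma$. By Step 2, we can fix $\gamma$ so large that, for uniform $\mu$, every realization satisfies
$$\Big|\Theta(f)-\frac1L\sum_{i=1}^Lf_0(R_iT_0)\Big|\le2\delta .$$
The planes $R_iT_0$ are independent with law $\nu_\pm$. For large $L$, it follows that
$$\mathbb E_\pm|\Theta(f)-\theta_\pm|\le3\delta.\tag{9}$$

From now on constants may depend on $\gamma$. By (5) and scale invariance, $V/\tau^d\le C_1L$ for a constant $C_1$. Taking $L=\lfloor N/C_1\rfloor$ puts $(M,\mu)$ in $\mathcal P(N)$.

**Step 6: The records are close.** We apply Lemma 11 to $\Psi|_\Sigma$, with $n\ge j+2$. Put $\lambda=n^{j+2}/L^{j+1}$. We claim that the two records are within $C(\lambda+\sqrt\lambda)$ in total variation.

*Occupancy.* Cell $i$ is the part of $\Sigma$ with $|x^1-i\ell|<\ell/2$. It holds at most a fraction $C/L$ of the volume. On this cell, $\Psi$ depends only on $\Gamma_i$ and $W_{i-1},W_i,W_{i+1}$.

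Call a cell *full* if it contains exactly $j+1$ proposals. For a full cell $i$, let $g_i$ be the least value of $|i-i'|$ over other occupied cells $i'$. Call the proposals *good* if no cell contains more than $j+1$ of them and every full cell has $g_i\ge8$.

A given cell contains at least $j+2$ proposals with probability at most $(Cn/L)^{j+2}$. The same bound holds for the event that a given cell is full and another given cell is occupied. Since $\sum_{g\ge1}g^{-3/2}<\infty$, we obtain
$$\mathbb P(\text{not good})\le C\lambda,\qquad\mathbb E\sum_{i\text{ full}}g_i^{-3/2}\le C\lambda.\tag{10}$$

*Coupling the rotations.* Condition on good proposals. Each bead has $j+2$ shells, so each occupied cell has a shell containing no proposal. Choose one such shell, and use the same tuple $\Xi_i$ from (6) under both hypotheses. Call a proposal *inner* if it is enclosed by the chosen shell.

By (8), the inner proposals have images
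$$c_i+W_i+R_iv_a,$$
where the vectors $v_a$ are determined by $\Xi_i$ and satisfy $|v_a|\le b$. Their Jacobians are determined by $\Xi_i$ alone. The images and Jacobians of the other proposals in the cell are determined by $\Xi_i,W_{i-1},W_i,W_{i+1}$.

If there are at most $j$ inner proposals, Lemma 8 lets us couple $R_i^\pm$ so that $R_i^+v_a=R_i^-v_a$ for every $a$.

Otherwise the cell is full and all its proposals are inner. Call such a cell *active*. Apply Lemma 8 to the $j$ differences $v_1-v_0,\dots,v_j-v_0$. This gives a coupling with
$$R_i^+v_a=R_i^-v_a+\Delta_i\quad(0\le a\le j),\qquad|\Delta_i|\le2b .$$

Make these couplings independently across cells and independently of $\xi$, and condition on them. For a common array $\xi$, the two records now differ only by the translations $\Delta_i$ in active cells.

*Absorbing the translations.* We spread each translation over the empty cells around it, in the manner of Mermin–Wagner arguments [17]. For an active cell $i$, choose $s$ with $g_i/8<2^s\le g_i/4$, and let $p$ be a nearest integer to $2^{-s}i$.

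The tent $\psi(2^{-s}\,\cdot-p)$ is at least $\frac12$ at $i$. It vanishes at distance at least $3g_i/8$ from $i$. It therefore vanishes at $i'-1,i',i'+1$ for every other occupied cell $i'$. In particular, distinct active cells use distinct pairs $(s,p)$. For these pairs set
$$h_{s,p}=\frac{\Delta_i}{2^{3s/4}\,\psi(2^{-s}i-p)},\qquad\text{so that}\qquad|h_{s,p}|\le Cg_i^{-3/4},$$
and set all other entries of $h$ to zero. By (7), the record under $+$ with coefficients $\xi$ equals the record under $-$ with coefficients $\xi+h$.

We have $\|\varphi-\varphi(\cdot-v)\|_2\le|v|\,\|\nabla\varphi\|_2$. Squared Hellinger distance is subadditive over products, and Hellinger distance controls total variation. Hence
$$\operatorname{TV}\big(\operatorname{Law}(\xi),\operatorname{Law}(\xi+h)\big)\le C\Big(\sum_{i\text{ full}}g_i^{-3/2}\Big)^{1/2}.$$
Averaging over the conditioning, and using (10) and Jensen's inequality, proves the claim.

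**Step 7: Conclusion.** The risk is nonincreasing in $n$, so take $n=\lfloor cN^{(j+1)/(j+2)}\rfloor$. For $c$ small and then $N$ large, Step 6 and Lemma 11 give $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\delta$. By (9), every estimator has worst-case error at least
$$\frac12\sum_\pm\mathbb E_\pm|\widehat\Theta(f)-\theta_\pm|-3\delta\ \ge\ \frac{\theta_+-\theta_-}2\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big)-3\delta\ \ge\ (1-\delta)\mathcal E-3\delta .$$
Since $\mathcal E\ge\mathcal E_j(\mathcal K)-\delta$, renaming $\delta$ finishes the proof. ∎

### C.3 Proof of Theorem 6

**A handed bump.** For $A\in\mathbb R^{k\times d}$, let $A_{[k]}$ consist of its first $k$ columns, and put
$$F(A)=\frac{\det A_{[k]}}{\sqrt{\det(I+AA^\top)}} .$$
This function is smooth, bounded and nonconstant. We claim that $\int F(Dw)>0$ for some $w\in C_c^\infty(\mathbb R^d,\mathbb R^k)$. The argument is the usual one for null Lagrangians [18].

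Reflecting the first variable changes the sign of the integral. If the claim failed, the integral would therefore vanish for every $w$. Choose $w$ equal to the linear map $A$ on a ball. Perturb it by multiples of $a\theta$, where $a\in\mathbb R^k$ and $\theta$ is a test function in that ball. The second variation gives
$$\int D^2F(A)[a\otimes\nabla\theta,\ a\otimes\nabla\theta]=0 .$$
Letting $\theta$ oscillate rapidly in a direction $v$ gives $D^2F(A)[a\otimes v,a\otimes v]=0$. Thus $F$ is affine along every rank-one line. Being bounded, it is constant along these lines, and hence constant. This contradiction proves the claim. By rescaling, take $w$ supported in the open unit ball.

**The random sphere.** Let $O(k+1)$ act on the first $k+1$ coordinates, and write $p'$ for those coordinates of $p\in S^d$. Take a Poisson process of intensity $h^{-d}$ on $\{p\in S^d:|p'|\ge\frac12\}$.

Mark each point $p$ independently with an orthonormal frame $(f_1,\dots,f_d)$ of $T_pS^d$. Choose it uniformly among frames whose first $k$ vectors are tangent to the orbit of $p$ and satisfy $\omega_p(f_1,\dots,f_k)>0$. Then $\omega_p=|p'|\,f_1\wedge\cdots\wedge f_k$.

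Keep the points that have no other point within geodesic distance $2h$ (Matérn thinning). Around each kept point define
$$u\Big(\exp_p\Big(h\sum_at_af_a\Big)\Big)=h\,w(t)\qquad(|t|\le1),$$
and put $u=0$ elsewhere. Let $M=\Phi_u(S^d)$, where
$$\Phi_u(z)=\big((1+u_1(z))z,\ u_2(z),\dots,u_k(z)\big).$$

We have $|u|\le Ch$, $|Du|\le C$ and $|D^2u|\le C/h$. Write $x=sz$ in polar coordinates. Take a fixed cutoff $\chi_1$ supported in $(\frac12,\frac32)$ with $\chi_1(1)=1$, and extend $\Phi_u$ by
$$(z,s,y)\mapsto\big(z,\ s+\chi_1(s)u_1(z),\ y+\chi_1(s)(u_2,\dots,u_k)(z)\big),$$
fixing any remaining coordinates. For small $h$ this triangular map is a diffeomorphism of $\mathbb R^D$. Its derivative and that of its inverse are bounded, and its second derivative is $O(1/h)$. Hence $c\le V\le C$, and (5) gives $\tau\ge ch$.

**Part 1.** The form $\eta$ restricts to zero on $S^d$, so only the bumps contribute. After dilation by $1/h$, the bump at $p$ is within $O(h)$ in $C^1$ of the graph of $w$. Here the graph is taken in the orthonormal frame $(f_1,\dots,f_d;\ p,\partial_{y^1},\dots,\partial_{y^{k-1}})$, and $\eta_p$ is the wedge of the last $k$ frame vectors.

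The projection onto the graph of a matrix $A$ has off-diagonal block $A^\top(I+AA^\top)^{-1}$. The minor formed by its first $k$ rows is $\det A_{[k]}/\det(I+AA^\top)$. Multiplying by the area element $\sqrt{\det(I+AA^\top)}$ gives $F(A)$. The bump therefore contributes
$$h^d\Big(|p'|\int F(Dw)+O(h)\Big)\ge ch^d$$
to $\int_M\langle\omega,\eta\rangle\,dV$.

The number of kept points has mean at least $ch^{-d}$. Its variance is at most $Ch^{-d}$, because kept points are $2h$-separated and the thinning has range $2h$. By Chebyshev's inequality, $\langle\!\langle\omega,\eta\rangle\!\rangle_M\ge c$ with probability at least $1-Ch^d$. Since $\sigma^*\omega=-\omega$ and $\sigma^*\eta=\eta$, reflection changes the sign.

**Part 2.** Let $J$ be the Jacobian of $\Phi_u$, and put $Y=(u,J)$. The mirror image $\sigma M$ is parametrized by $\Phi_{u\circ\sigma}$, whose corresponding field is $Y\circ\sigma$. The law of $Y$ is invariant under $SO(k+1)$. Moreover, $Y(z)$ depends only on the marked process within distance $4h$ of $z$.

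Given at most $k$ points $z_a$, there is a reflection $\sigma'\in O(k+1)$ fixing all of them. Since $\sigma\sigma'\in SO(k+1)$,
$$(Y(\sigma z_a))_a=(Y(\sigma\sigma'z_a))_a\overset{\text{law}}=(Y(z_a))_a .$$

Join two proposals when their distance is at most $8h$. Under either hypothesis, the field values on different connected components are independent. If every component has at most $k$ points, the two records thus have identical conditional laws.

A larger component contains a tree on $k+1$ proposals, and this has probability at most $Cn^{k+1}h^{dk}$. Lemma 11 gives
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le Cn^{k+1}h^{dk}+2e^{-n/4} .$$
The left side is nondecreasing in $n$, so we may assume $n\to\infty$ while keeping $n=o(h^{-dk/(k+1)})$. Both terms then tend to zero. ∎

### C.4 Proof of Proposition 5

Given planes $T_\pm$, take congruent $d$-dimensional ellipsoids $H_\pm$, flattened so that their tangent-plane laws are as close as we wish to the point masses at $T_\pm$. Consider
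$$\bigcup_{i=1}^L(c_i+H_{\epsilon_i}),\qquad\epsilon_i\in\{\pm1\},$$
with centers drawn independently and uniformly from a cube.

For each $L$, make the cube so large that two properties hold. With probability $1-o(1)$, the ellipsoids are at distance at least 1 from each other. Also, shifting all centers by arbitrary vectors of bounded length changes their joint law by $o(1)$ in total variation. Condition on the first property, and shrink the union into a small ball in $\mathbb B$. Its normalized volume is at most $CL$, so we may take $L=\lfloor N/C\rfloor$.

By the second property, we may replace each sample point that is alone on its component by the center of that component. This changes the joint law of the signs and the sample by $o(1)$. Components with at most one sample point therefore reveal nothing about their signs, up to this error.

**Part 1.** Choose $T_\pm$ with $\|\Pi_{T_+}-\Pi_{T_-}\|=1$, and take independent fair signs. With probability $1-O(n/L)$, the point $X_1$ is alone on its component. Its sign is therefore asymptotically independent of the sample. The triangle inequality bounds the error below by $\frac12-o(1)$, minus a term that tends to zero as the ellipsoids flatten.

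**Part 2.** We use moment matching as in [13]. Choose an interior point $x_0$ and ellipsoids $H_\pm$ on which $f(x_0,\cdot)$ has different means. Fix an integer $m\ge2$ with $m/(m+1)>\alpha$. By linear independence of monomials, there is a continuous $\theta:[1,2]\to[-1,1]$ with
$$\int_1^2a\,\theta(a)\,da>0,\qquad\int_1^2a^l\,\theta(a)\,da=0\quad(2\le l\le m).$$

Draw the pairs $(a_i,\epsilon_i)$ independently, with $a_i$ uniform on $[1,2]$ and $\mathbb E[\epsilon_i\mid a_i]=\pm\theta(a_i)$ under hypothesis $\pm$. Give component $i$ a density proportional to $a_i$. By the law of large numbers, the mean of $f(x_0,T_xM)$ converges to different values under the two hypotheses. If the union lies in a sufficiently small ball about $x_0$, the values of $\Theta(f)$ remain separated.

Generate the sample from $4n$ uniform proposals, accepting a proposal on component $i$ with probability $a_i/2$. We may assume $n\to\infty$, so enough proposals are accepted with probability $1-o(1)$. With probability $1-O(n^{m+1}/L^m)=1-o(1)$, no component receives more than $m$ proposals.

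On a component with $m'\le m$ proposals, a given pattern of $l$ acceptances has conditional probability $(a_i/2)^l(1-a_i/2)^{m'-l}$. For $l\ge2$ this polynomial is orthogonal to $\theta$, so each pair of a pattern and a sign has the same probability under both hypotheses. For $l\le1$ the pattern has the same probability under both hypotheses, and the sign is hidden as above.

The two sample laws are therefore within $o(1)$ in total variation. The two-point argument of Step 7 in Appendix C.2 completes the proof. ∎
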